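# Expanders in the Contradiction Graph and Distribution-Free Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Campbell and Ibaibarriaga introduced the weighted contradiction graph of a concept class and asked whether it characterizes distribution-free statistical query (SQ) learnability. We show that it does, through expanders. The *expander dimension* $\mathrm{ED}(\mathcal C)$ is the largest order at which the graph contains an expander whose second eigenvalue is optimal up to a constant factor. For every finite class $\mathcal C$, the deterministic distribution-free SQ complexity is polynomially equivalent to $\mathrm{ED}(\mathcal C)+\log|\mathcal C|$, and the randomized complexity is $\Omega(\mathrm{ED}(\mathcal C)^{1/4})$. Two structural results follow. A class and its dual have polynomially equivalent deterministic SQ complexity, and randomness saves at most a polynomial amount when concepts have polynomial description length. Finally, we construct an exponentially hard class in which every subclass of size $|\mathcal C|^{0.99}$ is easy. Thus small cliques cannot characterize SQ learnability, whatever condition is placed on their weights.

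## 1 Introduction

Kearns [Kea98] proposed the statistical query model as a framework for noise-tolerant learning, and Kasiviswanathan et al. [KLN$^+$11] showed that it is polynomially equivalent to learning under local differential privacy. When the marginal distribution is fixed, weak SQ learnability is governed by the SQ dimension, which counts nearly orthogonal concepts [BFJ$^+$94]. When the learner must handle every marginal, this dimension no longer suffices, even after maximizing over distributions [Fel17].

Alon et al. [AMSY24] showed that cliques and fractional cliques in the *contradiction graph* characterize approximate and pure private learnability. Campbell and Ibaibarriaga [CI] weighted each edge by its number of contradictions. They asked whether the weighted graph characterizes distribution-free SQ learnability, and proposed cliques with heavy edges as the obstruction. We answer their question affirmatively, with expanders as the obstruction. Our main results state that every finite class $\mathcal C$, with dual class $\mathcal C^*$, satisfies

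$$\mathrm{SQ}_{\det}(\mathcal C)\;\approx\;\mathrm{ED}(\mathcal C)+\log|\mathcal C|\;\approx\;\mathrm{SQ}_{\det}(\mathcal C^*).$$

Here $\approx$ means that each side is at most a universal polynomial in the other. In particular, there is no dependence on the size of the domain.

In **Section 2**, we fix notation and state the outside results that we use.

In **Section 3**, we define expanders in the weighted contradiction graph. **Theorem 3.1** turns any expander into an explicit family of distributions that queries cannot tell apart. **Theorem 3.2** recovers an expander from any such family. Both are phrased through a discrepancy parameter that treats concepts and points symmetrically.

In **Section 4**, we prove the characterization (**Theorem 4.3**) and the duality theorem (**Theorem 4.4**). The upper bound comes from a deterministic learner, so it also derandomizes SQ learning (**Corollary 4.1**). Duality distinguishes SQ complexity from the VC and Littlestone dimensions, both of which can change exponentially on passing to the dual class [Ass83, HL26].

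In **Section 5**, we show that heavy cliques are neither necessary nor sufficient for hardness. **Theorem 5.1** shows more: any subgraph that certifies hardness may need $|\mathcal C|^{0.99}$ vertices.

**Section 6** lists open questions. All our results concern the number and tolerance of queries. We make no claims about running time, and we have not optimized exponents.

### 1.1 Previous Work

The closest earlier work is that of Feldman [Fel17], who characterized the SQ complexity of general search problems by optimizing over reference distributions, priors and queries. His upper and lower bounds differ by a factor involving $\log|\mathcal X|$, and he uses separate dimensions for deterministic and randomized algorithms. He also showed that lines in a finite plane separate distribution-free from distribution-specific SQ learning. Chen and Rakhlin [CR25] gave further general bounds through decision-estimation coefficients. Patel [Pat26] recently separated distribution-free SQ learning from dimension complexity.

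We borrow two ideas from [Fel17]. One is to measure hardness by the average deviation of a query from a reference distribution. The other is to maintain a reference distribution by multiplicative weights, as in [HR10]. The spectral characterization, the deterministic elimination of concepts, the matching lower bound in terms of $\log|\mathcal C|$, and the duality theorem are, to our knowledge, new.

Discrepancy was already known to describe two neighboring models. Sherstov [She08] related the SQ dimension to discrepancy under product distributions. Discrepancy under arbitrary distributions corresponds to margin complexity [LS09], and hence to weak learning with correlational queries [Fel08]. Our parameter lies between these two.

Grothendieck's inequality was used to pass from discrepancy to eigenvalues, after deleting vertices, by Alon et al. [ACH$^+$10]. The construction in **Section 5** follows the use of sparse random matrices by Hambardzumyan, Hatami and Hatami [HHH22].

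Campbell, Ibaibarriaga and Reyzin [CIR26] proved that the sequence of contradiction graphs determines the realizable datasets of each length up to signed relabeling. Their theorem shows that the graphs retain the relevant information, but does not identify a graph parameter that measures SQ complexity.

## 2 Preliminaries

### 2.1 Learning Theory

Throughout, $\mathcal X$ is a nonempty finite domain and $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ is nonempty. We write $\log$ for the binary logarithm. The set of examples is $Z=\mathcal X\times\{\pm1\}$, and for $z=(x,y)$ we put $\bar z=(x,-y)$. A set of examples, or a distribution on $Z$, is *realizable* if it is supported on $\{(x,c(x)):x\in\mathcal X\}$ for some $c\in\mathcal C$. We write $D(\varphi)$ for the expectation of $\varphi$ under $D$.

**Definition 2.1** (SQ complexity, [Kea98])**.** *A query is a function $\varphi:Z\to[-1,1]$. An oracle for $D$ with tolerance $\tau$ may answer it with any number within $\tau$ of $D(\varphi)$.*

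*We let $\mathrm{SQ}(\mathcal C)$ be the least positive integer $q$ for which some randomized algorithm makes at most $q$ queries of tolerance $1/q$ and has the following guarantee. For every realizable $D$ and every oracle for $D$, with probability at least $2/3$ it outputs $h:\mathcal X\to\{\pm1\}$ with $\Pr_D[h(x)\ne y]\le 1/4$. We define $\mathrm{SQ}_{\det}(\mathcal C)$ in the same way for deterministic algorithms.*

The *sign matrix* of $\mathcal C$ is $M(c,x)=c(x)$. The *dual class* $\mathcal C^*$ has domain $\mathcal C$ and consists of the functions $c\mapsto c(x)$ for $x\in\mathcal X$. Thus $|\mathcal C^*|$ is the number of distinct columns of $M$. We use the Sauer–Shelah–Perles lemma in the following form.

**Lemma 2.1** ([Sau72])**.** *We have $|\mathcal C|\le(|\mathcal C^*|+1)^{\mathrm{VC}(\mathcal C)}$ and $|\mathcal C^*|\le(|\mathcal C|+1)^{\mathrm{VC}(\mathcal C^*)}$.*

### 2.2 Weighted Contradiction Graphs

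Edge weights depend only on which examples occur in a dataset. We therefore identify a sequence of $m$ examples, possibly with repetitions, with its underlying set. We also include the empty set as an isolated vertex.

**Definition 2.2** (Weighted contradiction graph, [CI])**.** *The vertices of $G_m^{(\omega)}(\mathcal C)$ are the realizable sets of at most $m$ examples. A pair of vertices has weight*

$$\omega(S,T)=|\{z\in S:\bar z\in T\}|,$$

*and is an edge when this weight is positive.*

### 2.3 Matrix Factorization

We write $A\preceq B$ when $B-A$ is positive semidefinite. Besides the minimax and Perron–Frobenius theorems and the inequalities of Hoeffding and Bernstein, we need the factorization form of the little Grothendieck inequality.

**Lemma 2.2** (Pietsch factorization; see [Tro09])**.** *Let $\Sigma$ be a real positive semidefinite matrix with $\varphi^\top\Sigma\varphi\le s$ whenever $\|\varphi\|_\infty\le1$. Then there is a nonnegative vector $t$ with $\Sigma\preceq\mathrm{diag}(t)$ and $\sum_i t_i\le\pi s/2$.*

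## 3 Expanders in Weighted Contradiction Graphs

A distribution $\nu$ on the vertices of $G_m^{(\omega)}(\mathcal C)$ specifies an induced subgraph with vertex weights. Its adjacency operator on $L^2(\nu)$ and its average edge weight are

$$(Wf)(S)=\mathbb E_{T\sim\nu}[\omega(S,T)f(T)],\qquad \bar\omega=\mathbb E_{S,T\sim\nu}[\omega(S,T)],$$

where $S$ and $T$ are independent. Let $\sigma$ be the second largest absolute value of an eigenvalue of $W$, counted with multiplicity.

**Definition 3.1.** *A distribution $\nu$ is* thinned *if it is obtained by drawing a vertex $S_0$ from some distribution and then deleting each example of $S_0$ independently with probability $1/2$.*

**Definition 3.2** (Expander dimension)**.** *An* expander *in $G_m^{(\omega)}(\mathcal C)$ is a thinned distribution with*

$$\bar\omega>0\qquad\text{and}\qquad \sigma\le\frac{500}{m}\,\bar\omega.$$

*The expander dimension $\mathrm{ED}(\mathcal C)$ is the largest $m$ for which $G_m^{(\omega)}(\mathcal C)$ contains an expander, or $0$ if there is no such $m$.*

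We will see that this maximum is finite, and that every thinned distribution with $\bar\omega>0$ has $\sigma\ge\bar\omega/m$. So, like the clique dimension, $\mathrm{ED}$ records the largest order at which a universal bound is attained, here up to a constant. The next example shows why thinning is part of the definition.

**Example 3.1.** Divide $\mathcal X$ into $k\ge2$ blocks of size $k$, and let each concept be positive on exactly one block. This is the easy class of point functions, with repeated points. Let $S_i$ contain block $i$ labeled $+1$ and one point of every other block labeled $-1$. Then $m=2k-1$ and $\omega(S_i,S_j)=2$ for $i\ne j$. The uniform distribution on the $S_i$ has $\sigma=2\bar\omega/(m-1)$, but it is not thinned.

We compare expanders with a parameter of the sign matrix. For a real $\mathcal C\times\mathcal X$ matrix $B$, let

$$\|B\|_\square=\max\{f^\top Bg:\ \|f\|_\infty\le1,\ \|g\|_\infty\le1\}.$$

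We write $\circ$ for the entrywise product.

**Definition 3.3.** *The* quasirandom discrepancy *of $\mathcal C$ is*

$$\delta(\mathcal C)=\min_{\mu,\alpha,\beta}\ \max\big\{\|\mu\circ M\|_\square,\ \|\mu-\alpha\otimes\beta\|_\square\big\},$$

*where $\mu,\alpha,\beta$ range over distributions on $\mathcal C\times\mathcal X$, $\mathcal C$ and $\mathcal X$, respectively.*

The minimum exists by compactness, and $0<\delta(\mathcal C)\le1$. Repeating rows or columns does not change it: a solution extends by zeros to the larger matrix, and merging copies increases neither norm. The definition is symmetric in rows and columns, so

$$\delta(\mathcal C^*)=\delta(\mathcal C).\tag{1}$$

Call a distribution $D_0$ on $Z$ *balanced* if $D_0(z)=D_0(\bar z)$ for all $z$. An *$\eta$-hard family* consists of a random realizable distribution $D$, taking finitely many values, and a fixed balanced distribution $D_0$ such that

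$$\mathbb E\,|D(\varphi)-D_0(\varphi)|\le\eta\qquad\text{for every query }\varphi.$$

**Lemma 3.1.** *The class $\mathcal C$ has a $3\delta(\mathcal C)$-hard family. Conversely, if it has an $\eta$-hard family, then $\delta(\mathcal C)\le\eta$.*

*Proof.* Let $\mu,\alpha,\beta$ attain $\delta=\delta(\mathcal C)$, and let $\alpha'$ be the marginal of $\mu$ on $\mathcal C$. Taking $g=1$ shows that $\|\alpha'-\alpha\|_1\le\delta$. Draw $c\sim\alpha'$, and let $D$ be $\mu(\cdot\mid c)$ labeled by $c$. Put $D_0(x,y)=\beta(x)/2$.

Every query has the form $\varphi(x,y)=g_0(x)+yg_1(x)$ with $|g_0|,|g_1|\le1$. For a suitable sign vector $f$,

$$\mathbb E|D(\varphi)-D_0(\varphi)|=f^\top(\mu-\alpha'\otimes\beta)g_0+f^\top(\mu\circ M)g_1\le2\delta+\delta.$$

For the converse, choose a concept $c_D$ realizing each value of $D$. Let $\alpha$ be the law of $c_D$, let $\beta$ be the marginal of $D_0$, and put $\mu(c,x)=\mathbb E[\mathbf 1\{c_D=c\}D(x,c(x))]$. The quantity $\mathbb E[f(c_D)(D(\varphi)-D_0(\varphi))]$ equals $f^\top(\mu-\alpha\otimes\beta)g$ when $\varphi=g(x)$, and equals $f^\top(\mu\circ M)g$ when $\varphi=yg(x)$. Both norms are therefore at most $\eta$. □

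### 3.1 Expanders Yield Hard Distributions

Given an expander, we pick a dataset in proportion to its weighted degree. We then weight each of its examples by how often that example is contradicted.

**Theorem 3.1.** *Every thinned distribution on $G_m^{(\omega)}(\mathcal C)$ with $\bar\omega>0$ satisfies*

$$\bar\omega\le m\sigma\qquad\text{and}\qquad\delta(\mathcal C)\le\frac{4\sigma\sqrt m}{\bar\omega}.$$

*In particular, $\mathrm{ED}(\mathcal C)\le(2000/\delta(\mathcal C))^2$.*

*Proof.* Let $\mathbf 1_S\in\mathbb R^Z$ be the indicator vector of $S\sim\nu$, and put $p=\mathbb E\mathbf 1_S$. Thinning gives $\sum_zp_z\le m/2$. Let $P$ be the permutation matrix that exchanges $z$ and $\bar z$. Define $A:L^2(\nu)\to\mathbb R^Z$ by $Af=\mathbb E[f(S)\mathbf 1_S]$. Its adjoint is $(A^*v)(S)=\langle v,\mathbf 1_S\rangle$. Since $\omega(S,T)=\langle\mathbf 1_S,P\mathbf 1_T\rangle$,

$$W=A^*PA,\qquad\bar\omega=\langle p,Pp\rangle=\sum_zp_zp_{\bar z}.\tag{2}$$

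Conditioned on $S_0$, the vector $\mathbf 1_S$ has covariance matrix $\frac14\mathrm{diag}(\mathbf 1_{S_0})$. Hence

$$AA^*=\mathbb E[\mathbf 1_S\mathbf 1_S^\top]\succeq\tfrac12\mathrm{diag}(p).$$

Put $Q=P\,\mathrm{diag}(p)P=\mathrm{diag}(p_{\bar z})$ and $\Gamma=A^*QA$. Then $W^2=A^*P(AA^*)PA\succeq\frac12\Gamma$. So the second largest eigenvalue of $\Gamma$ satisfies

$$\lambda_2(\Gamma)\le2\sigma^2.\tag{3}$$

The nonzero eigenvalues of $\Gamma$ are those of $Q^{1/2}AA^*Q^{1/2}\succeq\frac12\mathrm{diag}(p_zp_{\bar z})$. The largest entry of this diagonal matrix occurs at least twice. By (3), $p_zp_{\bar z}\le4\sigma^2$ for all $z$, and therefore

$$\bar\omega\le2\sigma\sum_z\sqrt{p_zp_{\bar z}}\le2\sigma\sum_zp_z\le m\sigma.$$

We now define the hard family. The weighted degree $d(S)=\sum_{z\in S}p_{\bar z}$ has mean $\bar\omega$. Draw $S$ with probability $\nu(S)d(S)/\bar\omega$, and set

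$$D_S(z)=\frac{\mathbf 1_S(z)\,p_{\bar z}}{d(S)},\qquad D_0(z)=\frac{p_zp_{\bar z}}{\bar\omega}.$$

Then $D_S$ is realizable and $D_0$ is balanced. Fix a query $\varphi$, and put $\psi=\varphi-D_0(\varphi)$ and $F=A^*Q\psi$. We have $F(S)=d(S)(D_S(\varphi)-D_0(\varphi))$, with $F(S)=0$ when $d(S)=0$. Thus

$$\mathbb E_\nu F=0,\qquad\mathbb E|D_S(\varphi)-D_0(\varphi)|=\frac{\mathbb E_\nu|F|}{\bar\omega}.\tag{4}$$

The operator $\Gamma$ has nonnegative entries, so it has a nonnegative top eigenfunction $a$. Write $F=ta+u$ with $u\perp a$. By (3), $\|Q^{1/2}Au\|^2\le2\sigma^2\|u\|^2$. Also $\|Q^{1/2}\psi\|^2\le4\sum_zp_z\le2m$. Consequently,

$$\|u\|^2=\langle u,F\rangle=\langle Q^{1/2}Au,Q^{1/2}\psi\rangle\le2\sigma\sqrt m\,\|u\|.$$

Since $a\ge0$ and $\mathbb E_\nu F=0$, we have $\mathbb E_\nu|ta|=|\mathbb E_\nu u|\le\|u\|$. It follows that $\mathbb E_\nu|F|\le2\|u\|\le4\sigma\sqrt m$. The bound on $\delta(\mathcal C)$ now follows from (4) and **Lemma 3.1**. For an expander, it gives $\delta(\mathcal C)\le2000/\sqrt m$. □

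### 3.2 Hard Distributions Yield Expanders

A hard family controls only bounded test functions, while an eigenvalue bound must hold for all vectors. We close this gap by deleting points.

**Theorem 3.2.** *Let $\ell=\lceil\log(2|\mathcal X|)\rceil$ and $\delta=\delta(\mathcal C)$. The graph $G_m^{(\omega)}(\mathcal C)$ contains an expander for every integer $m$ with $6000\le m\le(96\ell\delta)^{-1/2}$. In particular,*

$$1/\delta\le96\,\ell\,(\mathrm{ED}(\mathcal C)+6000)^2.$$

*Proof.* Take a $3\delta$-hard family $(D,D_0)$, and let $\beta$ be the marginal of $D_0$ on $\mathcal X$.

*Step 1: a nearly uniform marginal.* The points with $\beta(x)\le2^{-\ell}$ have total mass at most $1/2$. So for some $j\in\{1,\dots,\ell\}$, the set $Y=\{x:2^{-j}<\beta(x)\le2^{1-j}\}$ has mass $b\ge1/(2\ell)$.

Let $U$ and $D'$ be $D_0$ and $D$ conditioned on $x\in Y$. If $D$ gives this event probability zero, let $D'$ be any realizable distribution on $Y\times\{\pm1\}$. The distribution $U$ is balanced, and $U(z)\ge1/(4|Y|)$ on $Y\times\{\pm1\}$. For every query,

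$$b\,|D'(\varphi)-U(\varphi)|\le|D(\varphi\mathbf 1_Y)-D_0(\varphi\mathbf 1_Y)|+|D(\mathbf 1_Y)-D_0(\mathbf 1_Y)|.$$

Hence $(D',U)$ is $\eta$-hard for $\eta=12\ell\delta\le1/(8m^2)$.

Now take $\varphi(x,y)=yg(x)$ with independent uniform signs $g(x)$. We have $U(\varphi)=0$, and $D'$ uses only one label at each point. Therefore

$$\mathbb E\sum_zD'(z)^2=\mathbb E_g\mathbb E\,D'(\varphi)^2\le\mathbb E_g\mathbb E\,|D'(\varphi)|\le\eta.\tag{5}$$

*Step 2: sampling.* Draw $D'$, then independent examples $z_1,\dots,z_m\sim D'$ and independent fair bits $\xi_1,\dots,\xi_m\in\{0,1\}$. Let $S_0=\{z_1,\dots,z_m\}$. Keep an example in $S$ if the bit at its first occurrence is $1$. The law of $S$ is thinned. Put $r=\frac m2U$, viewed as a vector.

Fix a query $\varphi$ and let $F=\sum_i\xi_i\varphi(z_i)$. Given $D'$, this sum has mean $\frac m2D'(\varphi)$ and variance at most $m/2$. Thus

$$\mathbb E(F-\langle r,\varphi\rangle)^2\le\frac m2+\frac{m^2}{4}\cdot2\eta\le\frac{9m}{16}.$$

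Let $I$ be the number of draws that repeat an earlier draw. Then $|F-\langle\mathbf 1_S,\varphi\rangle|\le I$. By (5),

$$\mathbb EI^2\le m\,\mathbb EI\le m\binom m2\eta\le\frac m{16}.$$

The triangle inequality in $L^2$ gives

$$\mathbb E\langle\mathbf 1_S-r,\varphi\rangle^2\le m\qquad\text{for every query }\varphi.\tag{6}$$

*Step 3: deleting points.* Apply **Lemma 2.2** and (6) to $\mathbb E[(\mathbf 1_S-r)(\mathbf 1_S-r)^\top]$, obtaining a vector $t$ with sum at most $\pi m/2$. Put

$$\kappa=\frac{\pi m}{|Y|},\qquad Y'=\{x\in Y:t_{(x,1)}+t_{(x,-1)}\le\kappa\}.$$

Markov's inequality gives $|Y'|\ge|Y|/2$. From now on, restrict $S$ and $r$ to $Y'\times\{\pm1\}$. The law $\nu$ of the restricted set is still thinned. Moreover,

$$\mathbb E[(\mathbf 1_S-r)(\mathbf 1_S-r)^\top]\preceq\kappa\,\mathrm{Id},\qquad\|r\|^2\ge2|Y'|\Big(\frac m{8|Y|}\Big)^2\ge\frac{m\kappa}{64\pi}\ge25\kappa.\tag{7}$$

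*Step 4: the spectrum.* Use the notation of (2), and define $Bf=\mathbb E[f(S)(\mathbf 1_S-r)]$. Then $Af=(\mathbb Ef)r+Bf$, and $\|B\|^2\le\kappa$ by (7). Let $\Pi$ be the orthogonal projection onto $r^\perp$. Since $Pr=r$,

$$W=A^*(\mathrm{Id}-\Pi)A+B^*\Pi P\Pi B.$$

The first term has rank at most one and the second has norm at most $\kappa$. Hence $\sigma\le\kappa$.

Finally, $p=r+B1$ with $\|B1\|\le\sqrt\kappa$. By (2) and (7),

$$\bar\omega\ge\|r\|^2-2\|r\|\sqrt\kappa-\kappa\ge\frac{\|r\|^2}{2}\ge\frac{m\kappa}{128\pi}>\frac{m\kappa}{500}.$$

So $\nu$ is an expander. The last assertion follows by taking $m=\lfloor(96\ell\delta)^{-1/2}\rfloor$ if this integer is at least $6000$, and is immediate otherwise. □

The next lemma will let us remove the dependence on $|\mathcal X|$.

**Lemma 3.2.** *Both $\mathrm{VC}(\mathcal C)$ and $\mathrm{VC}(\mathcal C^*)$ are $O((\mathrm{ED}(\mathcal C)+1)^5)$.*

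*Proof.* Let $v$ be the larger of the two. We may assume $v\ge1$. Let $k$ be the power of two in $(v/2,v]$. Shattering provides a $k\times k$ Hadamard submatrix of $M$, which defines a class $\mathcal C'$ on $k$ points. A Hadamard matrix has operator norm $\sqrt k$, so uniform $\mu,\alpha,\beta$ give $\delta(\mathcal C')\le k^{-1/2}$. Every expander for $\mathcal C'$ is also one for $\mathcal C$. **Theorem 3.2** now gives

$$\sqrt k\le96(\log k+1)(\mathrm{ED}(\mathcal C)+6000)^2.$$

The claim follows because $\log k+1=O(k^{1/10})$. □

## 4 SQ Learnability and Expanders

### 4.1 Lower Bounds

The first bound below follows from the standard argument of answering queries according to a reference distribution [Kea98, Fel17]. The second is specific to deterministic learners.

**Theorem 4.1.** *For every class $\mathcal C$:*

1. *$\mathrm{SQ}(\mathcal C)\ge\frac14\delta(\mathcal C)^{-1/2}$.*
2. *If $q=\mathrm{SQ}_{\det}(\mathcal C)$, then $|\mathcal C^*|\le2q^{2q}$.*

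*Proof.* For the first part, let $q=\mathrm{SQ}(\mathcal C)$ and $\delta=\delta(\mathcal C)$. Draw $D$ from a $3\delta$-hard family. The oracle answers $D_0(\varphi)$ whenever this answer is valid, and $D(\varphi)$ otherwise.

Fix the learner's coins, and consider the run in which every answer is $D_0(\varphi)$. Its queries and its output $h$ do not depend on $D$. By Markov's inequality, the actual run differs from this one with probability at most $q\cdot3\delta q$. For $\varphi(x,y)=yh(x)$ we have $D_0(\varphi)=0$, while error at most $1/4$ requires $D(\varphi)\ge1/2$. This has probability at most $6\delta$. Averaging over the coins gives $2/3\le3\delta q^2+6\delta\le9\delta q^2$, which proves the bound.

For the second part, start with a set $Y$ containing one point for each distinct column of $M$. Divide $[-1,1]$ into $q$ intervals of length $2/q$. When the learner asks $\varphi$, group the points of $Y$ by the pair of intervals containing $\varphi(x,1)$ and $\varphi(x,-1)$. Replace $Y$ by the largest group, and answer with the average of the two corresponding midpoints.

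Suppose that $|\mathcal C^*|>2q^{2q}$. Then at least three points remain at the end, and the output $h$ agrees on two of them. Some concept gives these two points opposite labels. Let $D$ be uniform on the resulting two examples. Every answer was valid for $D$, but $h$ has error $1/2$. This is a contradiction. □

### 4.2 A Deterministic Learner

Our learner keeps a reference distribution and a set of candidate concepts. Each round either moves the reference distribution toward the true one or discards a fixed fraction of the candidates. The following lemma supplies the queries. It holds for all concepts and points simultaneously, which is why the learner needs no randomness.

Write $\delta=\delta(\mathcal C)$, $L=\ln(2|\mathcal C||\mathcal X|)$ and $k=\lceil32L/\delta^2\rceil$.

**Lemma 4.1.** *Let $\alpha$ be a distribution on $\mathcal C$, and let $D_0$ be balanced. There are functions $f_1,\dots,f_k:\mathcal C\to\{\pm1\}$ and queries $\varphi_1,\dots,\varphi_k$ such that*

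$$\frac1k\sum_{i=1}^k\Big(f_i(c)\varphi_i(x,c(x))-\alpha(f_i)D_0(\varphi_i)\Big)\ge\frac\delta2\qquad\text{for all }c\in\mathcal C,\ x\in\mathcal X.\tag{8}$$

*Proof.* Let $\beta$ be the marginal of $D_0$. Consider the following finite zero-sum game. The minimizer chooses $(c,x)$. The maximizer chooses sign vectors $f,g$ and one of the queries $\varphi=g(x)$ or $\varphi=yg(x)$. The payoff is

$$f(c)\varphi(x,c(x))-\alpha(f)D_0(\varphi)\in[-2,2].$$

Against a mixed strategy $\mu$, the two kinds of query earn $f^\top(\mu-\alpha\otimes\beta)g$ and $f^\top(\mu\circ M)g$. So the value of the game is at least $\delta$.

Draw $k$ independent strategies from an optimal mixed strategy of the maximizer. By Hoeffding's inequality, (8) fails for a given $(c,x)$ with probability at most $e^{-k\delta^2/32}\le1/(2|\mathcal C||\mathcal X|)$. A union bound completes the proof. □

For each pair $(\alpha,D_0)$, we fix one list satisfying (8) in advance.

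**Theorem 4.2.** *For every $\varepsilon\in(0,1)$, a deterministic algorithm learns $\mathcal C$ to error $\varepsilon$ under every realizable distribution, using $O(L^2/(\varepsilon^2\delta^4))$ queries of tolerance $\tau=\varepsilon\delta/48$.*

*Proof.* We use the following algorithm.

> **Algorithm 1:** Deterministic SQ learner for $\mathcal C$
>
> Let $R$ be uniform on $Z$, and let $V=\mathcal C$. Repeat the following round.
>
> 1. Let $h(x)$ be a label maximizing $R(x,y)$. Put $b(x)=\min_yR(x,y)$ and $\zeta=\sum_xb(x)$.
> 2. If $\zeta\le\varepsilon/2$, ask the query $\mathbf 1\{h(x)\ne y\}$.
> 3. If $\zeta>\varepsilon/2$, put $D_0(x,y)=b(x)/(2\zeta)$ and $w(x,y)=b(x)/R(x,y)$. Take the list from **Lemma 4.1** with $\alpha$ uniform on $V$. Ask $w$ and the $k$ queries $\psi_i=\frac12w\cdot(\varphi_i-D_0(\varphi_i))$.
> 4. If some query $\psi$ of this round received an answer $a$ with $|a-R(\psi)|>2\tau$, let $s=\mathrm{sign}(a-R(\psi))$. Replace $R$ by the distribution proportional to $R(z)e^{\tau s\psi(z)}$, and begin a new round.
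> 5. Otherwise, if $\zeta\le\varepsilon/2$, return $h$.
> 6. Otherwise, remove from $V$ every $c$ with $\mathrm{score}(c)<\delta/4$, where
> $$\mathrm{score}(c)=\frac1k\sum_{i=1}^k(f_i(c)-\alpha(f_i))D_0(\varphi_i).$$

The distribution $R$ always has full support, and all queries take values in $[-1,1]$. Let $D$ be the true distribution, realized by a concept $c^\star$.

*Accuracy analysis.* If a round does not update $R$, then each of its queries satisfies

$$|D(\psi)-R(\psi)|\le3\tau.\tag{9}$$

The error of $h$ under $R$ is $\zeta$. Hence a returned hypothesis has error at most $\varepsilon/2+3\tau\le\varepsilon$ under $D$.

We claim that Step 6 never removes $c^\star$. Since $wR=2\zeta D_0$, we have $R(w)=2\zeta>\varepsilon$ and $R(\psi_i)=0$. By (9), $D(w)\ge\varepsilon/2$. The distribution $D'=wD/D(w)$ is realized by $c^\star$, and

$$|D'(\varphi_i)-D_0(\varphi_i)|=\frac{2|D(\psi_i)|}{D(w)}\le\frac{12\tau}{\varepsilon}=\frac\delta4.$$

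Average (8) over $D'$ with $c=c^\star$. This gives $\delta/2\le\mathrm{score}(c^\star)+\delta/4$, which proves the claim.

*Query analysis.* The score has mean zero on $V$ and is at least $-2$. If Step 6 removes a fraction $\rho$ of $V$, then $0\ge(1-\rho)\delta/4-2\rho$, so $\rho\ge\delta/9$. Since $V$ never becomes empty, Step 6 runs at most $9L/\delta$ times.

At an update in Step 4 we have $s(D(\psi)-R(\psi))>\tau$. By Hoeffding's lemma, the relative entropy $\mathrm{KL}(D\,\|\,R)$ decreases by

$$\tau sD(\psi)-\ln R(e^{\tau s\psi})\ge\tau s(D(\psi)-R(\psi))-\frac{\tau^2}{2}\ge\frac{\tau^2}{2}.$$

It is nonnegative and initially at most $\ln|Z|\le L$, so there are at most $2L/\tau^2$ updates. The algorithm therefore stops after $O(L/(\varepsilon\delta)^2)$ rounds, each with at most $k+1$ queries. □

### 4.3 Characterization and Duality

We now combine the preceding bounds.

**Theorem 4.3.** *Every finite class $\mathcal C$ satisfies*

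$$\frac{\mathrm{ED}(\mathcal C)^{1/4}}{180}\le\mathrm{SQ}(\mathcal C)\le\mathrm{SQ}_{\det}(\mathcal C).$$

*Moreover, each of $\mathrm{SQ}_{\det}(\mathcal C)$ and $\mathrm{ED}(\mathcal C)+\log|\mathcal C|$ is at most a universal polynomial in the other.*

*Proof.* The first inequality follows from **Theorems 3.1** and **4.1**, and the second is immediate.

Let $q=\mathrm{SQ}_{\det}(\mathcal C)$. Then $\mathrm{ED}(\mathcal C)=O(q^4)$, so $\mathrm{VC}(\mathcal C)\le\mathrm{poly}(q)$ by **Lemma 3.2**. By **Lemma 2.1** and **Theorem 4.1**,

$$\log|\mathcal C|\le\mathrm{VC}(\mathcal C)\log(2q^{2q}+1)\le\mathrm{poly}(q).$$

For the other direction, put $n=\mathrm{ED}(\mathcal C)+\log|\mathcal C|+1$. Keep one point for each distinct column of $M$. This preserves $|\mathcal C|$ and $\delta$, and does not increase $\mathrm{ED}$. A learner on the smaller domain also works on the original one, by composing its queries and output with the map to representatives. We may therefore assume that $|\mathcal X|=|\mathcal C^*|$.

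**Lemmas 2.1** and **3.2** now give $\log|\mathcal X|=O(n^6)$. **Theorem 3.2** gives $1/\delta=O(n^8)$. Applying **Theorem 4.2** with $\varepsilon=1/4$ yields $\mathrm{SQ}_{\det}(\mathcal C)\le\mathrm{poly}(n)$. □

**Theorem 4.4** (Duality)**.** *There is a universal polynomial $p$ such that every finite class satisfies*

$$\mathrm{SQ}_{\det}(\mathcal C^*)\le p(\mathrm{SQ}_{\det}(\mathcal C))\qquad\text{and}\qquad\mathrm{SQ}_{\det}(\mathcal C)\le p(\mathrm{SQ}_{\det}(\mathcal C^*)).$$

*Proof.* Let $q=\mathrm{SQ}_{\det}(\mathcal C)$. By (1) and **Theorem 4.1**, $\delta(\mathcal C^*)\ge1/(16q^2)$. The dual class has $|\mathcal C^*|$ concepts on $|\mathcal C|$ points. By **Theorems 4.1** and **4.3**, the logarithms of both numbers are at most $\mathrm{poly}(q)$. Applying **Theorem 4.2** to $\mathcal C^*$ proves the first inequality. The second follows because $\mathcal C^{**}$ is $\mathcal C$ with identical columns merged. □

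A sequence of classes $\mathcal C_n\subseteq\{\pm1\}^{\mathcal X_n}$ is *efficiently SQ learnable* if $\mathrm{SQ}(\mathcal C_n)\le\mathrm{poly}(n)$. The last two theorems immediately give the characterization requested in [CI].

**Corollary 4.1.** *Suppose that $\log|\mathcal C_n|$ and $\log|\mathcal X_n|$ are at most $\mathrm{poly}(n)$. The following are equivalent.*

1. *$(\mathcal C_n)$ is efficiently SQ learnable.*
2. *For some polynomial $p$, the graph $G_m^{(\omega)}(\mathcal C_n)$ contains no expander when $m>p(n)$.*
3. *$(\mathcal C_n)$ is efficiently SQ learnable by a deterministic algorithm.*
4. *$(\mathcal C_n^*)$ is efficiently SQ learnable.*

By the equivalence in [KLN$^+$11], these conditions also characterize learnability from polynomially many examples under local differential privacy. Expanders thus serve as the obstruction for local privacy, as cliques and fractional cliques do for approximate and pure privacy.

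As an illustration of duality, fix a finite grid in $\mathbb R^d$ from which both points and weight vectors are drawn. The dual of learning a union of $k$ homogeneous halfspaces is learning one homogeneous halfspace from bags of $k$ points, where a bag is positive if any of its points is. These two problems have polynomially equivalent deterministic SQ complexity.

## 5 Limitations of Cliques

The SQ dimension certifies hardness using only polynomially many concepts. We show that distribution-free hardness need not have such a certificate.

**Theorem 5.1.** *Fix $\theta\in(0,1)$ and put $K=\lceil5/\theta\rceil$. For every sufficiently large $N$, there is a class $\mathcal C$ of $N$ concepts on $N$ points with the following properties.*

1. *$\mathrm{SQ}(\mathcal C)\ge N^{\theta/8}/12$.*
2. *Every nonempty subclass $\mathcal C'$ with $|\mathcal C'|\le N^{1-\theta}$ has $\delta(\mathcal C')\ge1/(4K+1)$, and hence $\mathrm{SQ}_{\det}(\mathcal C')=O_\theta(\log^2N)$.*
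3. *For $2\le t\le N^{1-\theta}$, every clique on $t$ vertices in $G_m^{(\omega)}(\mathcal C)$ has an edge of weight at most $2K(m+t)/(t-1)$.*

*Proof.* Put $\Delta=N^{\theta/2}$ and $\rho=\Delta/N\le1/2$. Let $B$ be an $N\times N$ matrix of independent Bernoulli variables with mean $\rho$, and let $J$ be the all-ones matrix. The following three events hold with probability tending to one.

- *The rows of $B$ are distinct.* Two given rows coincide with probability at most $e^{-\Delta}$.
- *We have $\|B-\rho J\|_\square\le4N\sqrt\Delta$.* By Bernstein's inequality, a given pair of sign vectors violates this bound with probability at most $e^{-3N}$. There are $4^N$ such pairs.
- *For all $s\le N^{1-\theta}$, every $s\times s$ submatrix has at most $Ks$ ones.* For a given $s$, the failure probability is at most $N^{2s}(es\rho/K)^{Ks}\le N^{-s/2}$.

Fix such a matrix, and let $\mathcal C$ have sign matrix $M=2B-J$.

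For the first property, let $\mu_+$ and $\mu_-$ be uniform on the ones and the zeros of $B$, respectively. Both $B/(\rho N^2)$ and $(J-B)/((1-\rho)N^2)$ are within $4/\sqrt\Delta$ of $J/N^2$ in $\|\cdot\|_\square$. In particular, their total masses are within $4/\sqrt\Delta$ of $1$. After normalizing, we get $\|\mu_\pm-J/N^2\|_\square\le8/\sqrt\Delta$. Take $\mu=(\mu_++\mu_-)/2$, so that $\mu\circ M=(\mu_+-\mu_-)/2$. This shows that $\delta(\mathcal C)\le8/\sqrt\Delta$, and **Theorem 4.1** applies.

For the second property, observe that every nonempty submatrix with $s\le N^{1-\theta}$ rows has a row or a column with at most $K$ ones. Otherwise, deleting or adding columns would produce an $s\times s$ submatrix with more than $Ks$ ones. Let $B'$ consist of the rows belonging to $\mathcal C'$. Removing sparse rows and columns one at a time gives

$$B'=B_1+B_2,\tag{10}$$

where $B_1$ has at most $K$ ones per row and $B_2$ has at most $K$ ones per column.

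So $B'$ is a sum of $2K$ Boolean matrices, each having at most one $1$ per row or at most one $1$ per column. A matrix $E$ of the first kind equals $\mathbb E_g[(Eg)g^\top]$ for a uniform sign vector $g$, and $\|Eg\|_\infty\le1$. The second kind is symmetric. Writing $M'=2B'-J$, we conclude that every distribution $\mu$ on $\mathcal C'\times\mathcal X$ satisfies

$$1=\langle\mu\circ M',\,2B'-J\rangle\le(4K+1)\|\mu\circ M'\|_\square.$$

This bounds $\delta(\mathcal C')$, and **Theorem 4.2** gives the learner.

For the third property, the vertices of the clique are realized by $t$ distinct concepts. Apply (10) to these concepts. Let $a_x$ and $b_x$ count the vertices containing $(x,1)$ and $(x,-1)$, and let $u_x$ be the sum of column $x$ of $B_1$. Then

$$a_x\le K+u_x,\qquad b_x\le t,\qquad\sum_xu_x\le Kt,\qquad\sum_xb_x\le tm.$$

The total edge weight is $\sum_xa_xb_x\le Ktm+Kt^2$. Dividing by $\binom t2$ completes the proof. □

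Take $N=2^n$. The resulting classes have SQ complexity $2^{\Omega(n)}$. Yet every subgraph of $G_m^{(\omega)}(\mathcal C)$ with at most $2^{(1-\theta)n}$ vertices also occurs, with the same weights, in the graph of a class learnable with $O(n^2)$ queries.

This also clarifies the scope of [CI, Theorem 4.2]. That theorem derives cliques on $t$ vertices with weights $\Omega(t)$, at order $m=\Theta(t\log t)$, from SQ hardness. Its proof starts from large SQ dimension. Distribution-free hardness alone does not give the conclusion: for the classes above, every clique at this order with $2\le t\le N^{1-\theta}$ has an edge of weight $O_\theta(\log t)$. In the other direction, exponentially large heavy cliques can occur in easy classes.

**Example 5.1.** Divide $\mathcal X$ into $n$ blocks of size $2^n$, and let $\mathcal C$ contain all functions that are constant on each block. Querying the signed mass of every block with tolerance $1/(4n)$ shows that $\mathrm{SQ}_{\det}(\mathcal C)\le4n$. Now take a binary code of length $n$ and distance at least $n/4$ with $2^{\Omega(n)}$ words. For any multiple $m\le n2^n$ of $n$, fix $m/n$ points in each block and label them by each codeword. The resulting datasets form a clique of size $2^{\Omega(n)}$ in which all weights are at least $m/4$.

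## 6 Future Work

For randomized learners, **Theorem 4.3** leaves a gap that is polynomial in $\log|\mathcal C|$. This does not affect efficient learnability, but it matters for very large classes.

**Question 6.1.** *Is $\mathrm{SQ}(\mathcal C^*)$ bounded by a universal polynomial in $\mathrm{SQ}(\mathcal C)$ alone?*

Our passages between expanders, discrepancy and queries each lose a polynomial amount.

**Question 6.2.** *For constant privacy and accuracy parameters, is the locally private sample complexity of $\mathcal C$ at most $(\mathrm{ED}(\mathcal C)+1)\cdot\mathrm{polylog}(|\mathcal C||\mathcal X|)$?*

Finally, **Algorithm 1** maintains explicit weights on all examples and an explicit list of concepts, so **Theorem 4.4** says nothing about computation.

**Question 6.3.** *Is there a class with a polynomial-time evaluator and a polynomial-time distribution-free SQ learner whose dual has no such learner, under a standard hardness assumption?*
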